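# Polynomial-Time Inference with Generating Functions for Weakly Observed Poisson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating functions give fast inference for chains of latent count variables, but their cost is exponential in the number of counts that must be tracked together. We show that imperfect detection can take the place of a simple graph. Consider any directed model built from Poisson arrivals, binomial thinning, copying and addition. Suppose the detection odds, summed over one arrival and all its descendants, never exceed a constant $\kappa<1/e$. Then, for data drawn from the model, we can sample the posterior and approximate the likelihood to any relative error in pseudo-polynomial time. Treewidth, degrees and arrival rates are unrestricted. Neither hypothesis can be dropped. Worst-case data are NP-hard for every $\kappa>0$, and under a sparse noisy parity assumption, model-generated data are exponentially hard once $\kappa$ is a large constant.

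## 1 Introduction

Guarantees for inference in graphical models usually come from the shape of the graph. Winner and Sheldon [1] brought latent count variables within reach of such guarantees by running variable elimination on probability generating functions (PGFs). They solved the Poisson hidden Markov model (HMM) and proposed more complex graph structures as the next goal.

A survey of unmarked animals shows the difficulty. Suppose animals move among many sites, have hidden traits that influence their routes, and occasionally reproduce. Each count pools animals with different histories, so elimination must keep a joint PGF over all sites. The obstacle is real: approximating the likelihood is NP-hard even when each animal can be seen only three times (Theorem 5).

Our main contribution is a polynomial-time algorithm for **every graph structure**, provided that detection is weak and the data come from the model (Theorem 4). Weakness is measured by the *effort*, the largest total detection odds to which one arrival and its descendants can be exposed. Any fixed effort below $1/e$ suffices. For example, take $K$ surveys of animals that do not reproduce. The condition allows detection probabilities up to about $1/(eK+1)$, with any number of sites and hidden states and any pooling of counts. The algorithm also finds an approximate maximum-likelihood model in a list of candidates.

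The threshold has the right order. Assuming sparse noisy parity is exponentially hard, a large constant effort is intractable however small the individual detection probabilities are (Theorem 6).

The proof has two parts. First, we give a recursive sampler that contracts on average over the data, even though its weights are unbounded. Second, we implement its proposals using sparse, randomly rounded PGFs.

**Related work.** The method of [1] was extended to general offspring and arrival distributions on chains [2, 3], and to probabilistic programs at a cost exponential in the number of variables [4]. Worst-case approximation schemes exist for special structures, including matchings [5], single-scan data association [6] and log-concave integer flows [7]. Our posteriors are general weighted hypergraph matchings. Planted matching problems have been studied in particular random ensembles [8, 9], and a hard phase is predicted in [8]. We know of no earlier guarantee that covers all networks of bounded effort.

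Several ingredients are borrowed. The partition form of the posterior is standard for Poisson cluster processes [10], and we use the Mecke formula [11]. Our recursion is an equation of Mayer–Montroll type [12], sampled by recursive rejection in the spirit of [13, 14]. Those samplers, like polymer methods [15], are analyzed under worst-case bounds on weights or correlations, which we do not have. Passing random sparse summaries up a circuit follows an idea from approximate counting [16].

## 2 The Poisson Network Model

Write $\rho\circ n$ for a $\mathrm{Binomial}(n,\rho)$ variable. A *Poisson network* is a directed acyclic graph with $N$ nodes. The latent count $n_v$ is a $\mathrm{Poisson}(\lambda_v)$ number of arrivals plus the individuals sent to $v$ by its parents. There are four kinds of node.

- A *router* sends $\delta_v\circ n_v$ individuals to a child $v'$ and the rest to a child $v''$, where $0<\delta_v<1$.
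- A *copier* sends $n_v$ individuals to each of its children $v'$ and $v''$.
- A *sensor* has no children. It has a cell $i(v)\in\{1,\dots,d\}$ and a detection probability $\rho_v\in(0,1)$.
- An *exit* has no children and is unobserved.

All random choices are independent. We observe
$$y_i=\sum_{\text{sensors }v:\ i(v)=i}\rho_v\circ n_v,\qquad i=1,\dots,d.$$
The parameters are rational. Without loss of generality, every cell has a sensor and every node is reachable from one with $\lambda_v>0$. These nodes express the thinning and addition operations of [1], as well as multinomial movement and any finitely supported offspring distribution.

A *family* is the tree of node visits descending from one arrival. Its visits to sensors are its *slots*, and a slot at $v$ has odds $\rho_v/(1-\rho_v)$. The **effort** of the network is the largest sum of odds in any possible family. Let $m$ be the largest number of visits in a family, and put $Y=\sum_i y_i$ and $\bar Y=1+\mathbb E Y$.

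"Polynomial time" means polynomial in the input length, $m$, $\bar Y$ and any other listed quantities. Poisson and binomial variates are treated as primitives.

**Existing approaches.** Truncation and PGF elimination both take exponential time on wide graphs. Practical alternatives include MCMC and Gaussian or Poisson approximations [17, 18], which come without a polynomial-time accuracy guarantee for this class.

## 3 Inference with Generating Functions

Throughout this section the effort is at most a fixed $\kappa<1/e$, and
$$\theta:=e^{\kappa e-1}<1.$$

**Detections.** Represent $y$ by a set $X$ of labeled detections, with $y_i$ of them in cell $i$. For a set $B$ of detections, $\partial^B$ differentiates once in $s_i$ for each member of $B$ in cell $i$. When a function of a set depends only on its count vector $t$, we use the set and the vector interchangeably. We write $t!=\prod_i t_i!$ and $|t|=\sum_i t_i$. For a scalar $a$, $g(a)$ means $g(a,\dots,a)$.

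**Generating functions.** Let $h_v(s)$ be the PGF of the detections caused by one individual at $v$. At a router, copier, sensor and exit it equals, respectively,
$$\delta_vh_{v'}+(1-\delta_v)h_{v''},\qquad h_{v'}h_{v''},\qquad 1-\rho_v+\rho_vs_{i(v)},\qquad 1.$$
The PGF of $y$ is $\exp\{H(s)-H(1)\}$, where $H(s)=\sum_v\lambda_v(h_v(s)-h_v(0))$. Define
$$K_R=e^{-H}\partial^Re^{H}=\sum_{\text{partitions }\mathcal P\text{ of }R}\ \prod_{B\in\mathcal P}\partial^BH,\qquad w(B)=\partial^BH(0),\qquad Z(R)=K_R(0).$$
Every singleton has positive weight $w$, so $Z(R)>0$.

### 3.1 Operations on Generating Functions

We need four facts, proved in Appendix A.

**Proposition 1** (Evidence). *The likelihood is $p(y)=e^{-H(1)}Z(X)/y!$. Suppose a partition $\mathcal P$ of $X$ is drawn with probability*
$$\pi_X(\mathcal P)=\prod_{B\in\mathcal P}w(B)\Big/Z(X).$$
*It can be completed to an exact posterior sample of $(n_v)$ in time polynomial in $|X|$ and $2^{\max_{B\in\mathcal P}|B|}$.*

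The blocks of $\mathcal P$ are the sets of detections that share a family. Given a partition of a disjoint union $R\cup V$, the *overflow* of $R$ is the set of points of $V$ whose blocks meet $R$.

**Proposition 2** (Splitting). *The partitions of $R\cup V$ with overflow $T$ have total weight $\partial^TK_R(0)\,Z(V\setminus T)$. In particular, $Z(R\cup V)\ge Z(R)Z(V)$.*

**Proposition 3** (Thinning). *For all sets $U,R,V$, all $b\notin V$ and all $a\ge0$,*
$$\partial^Uh_v(a)\le e^{\kappa a}\,\partial^Uh_v(0),\qquad K_R(a)\le e^{\kappa a|R|}Z(R),\qquad Z(V\cup\{b\})\le(w(b)+\kappa|V|)\,Z(V).$$

For $0<\tau\le1$, let $\mathbb E_\tau$ average over a set $V$ whose count vector has law
$$p_\tau(t)=e^{-H(\tau)}\tau^{|t|}Z(t)/t!.$$
The case $\tau=1$ is the law of the data. Smaller $\tau$ will describe the detections that remain partway through the algorithm.

**Proposition 4** (Averaging). *For every nonnegative function $f$ of two count vectors, and every polynomial $g$ with nonnegative coefficients,*
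$$\mathbb E_\tau\sum_{T\subseteq V}\frac{Z(V\setminus T)}{Z(V)}f(T,V\setminus T)=\sum_t\frac{\tau^{|t|}}{t!}\,\mathbb E_\tau f(t,V),\tag{1}$$
$$\mathbb E_\tau\sum_{T\subseteq V}\frac{\partial^Tg(0)}{Z(T)}\le g(e).\tag{2}$$

### 3.2 The OVERFLOW Algorithm

Define
$$q(R,V)=\frac{Z(R)Z(V)}{Z(R\cup V)},\qquad z(R,T)=\frac{\partial^TK_R(0)}{Z(R)Z(T)},\qquad S(R,V)=\sum_{T\subseteq V}z(R,T).$$
Note that $z(R,\emptyset)=q(\emptyset,V)=1$. By Proposition 2, under $\pi_{R\cup V}$,
$$\Pr(\text{overflow}=T)=q(R,V)\,z(R,T)\,q(T,V\setminus T).\tag{3}$$
Thus $q(R,V)$ is the probability of an empty overflow. The last factor in (3) is a probability of the same kind on a smaller set, which suggests a recursive rejection sampler.

> **Algorithm 1** OVERFLOW$(R,V)$, for $R\ne\emptyset$
>
> Repeat the following *round*:
> 1. Propose $T\subseteq V$ with probability $z(R,T)/S(R,V)$.
> 2. If $T=\emptyset$, or if OVERFLOW$(T,V\setminus T)$ returns $\emptyset$, return $T$.

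The weights $z$ can be arbitrarily large, as they are for two detections at a rarely occupied site. However, the acceptance factor in (3) supplies exactly the ratio that appears in (1). After averaging, the unexplored detections therefore behave like fresh data at every depth.

Call a function $f\ge0$ of two count vectors *$\beta$-bounded* if $\mathbb E_\tau f(R,V)\le\beta e^{|R|}$ for all $R\neq\emptyset$ and all $\tau$. By (2) and Proposition 3, $S$ is 1-bounded.

**Theorem 1.** *OVERFLOW samples (3) exactly, and a call performs $q(R,V)S(R,V)$ rounds of its own in expectation. Let $f$ be $\beta$-bounded, and charge $q(R',V')f(R',V')$ for every call $(R',V')$ in the recursion, including the first. The expected total charge is $q(R,V)\bar f(R,V)$, where $\bar f$ is $\beta/(1-\theta)$-bounded.*

*Proof.* By induction on $|V|$, a proposal $T$ is accepted with probability $q(T,V\setminus T)$. Hence the output has law (3), and a round ends the call with probability $1/(qS)$. The expected number of rounds that propose $T$ is therefore $q(R,V)z(R,T)$. Summing the charges gives $\bar f=f+\mathcal M\bar f$, where
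$$\mathcal Mf(R,V)=\sum_{\emptyset\ne T\subseteq V}z(R,T)\,q(T,V\setminus T)\,f(T,V\setminus T).$$
Since $V$ shrinks at each level, $\bar f=\sum_{k\ge0}\mathcal M^kf$. Now
$$z(R,T)\,q(T,V\setminus T)=\frac{\partial^TK_R(0)}{Z(R)}\cdot\frac{Z(V\setminus T)}{Z(V)}.$$
Applying (1), Taylor's formula and Proposition 3 gives
$$\mathbb E_\tau\mathcal Mf(R,V)\le\beta\sum_t\frac{\partial^tK_R(0)\,e^{|t|}}{Z(R)\,t!}=\beta\frac{K_R(e)}{Z(R)}\le\beta e^{\kappa e|R|}\le\theta\beta e^{|R|}.\tag{4}$$
So $\mathcal M^kf$ is $\theta^k\beta$-bounded, and the result follows by summing. $\square$

### 3.3 Drawing Proposals from Sparse Generating Functions

Theorem 1 lets us ignore sets larger than some $L$ that is logarithmic in the inverse error. This still leaves about $|V|^L$ proposals, too many to list. We instead evaluate $K_R$ approximately while keeping few terms.

The *gates* are the polynomials $\partial^Uh_v$, $\partial^UH$ (with $U\ne\emptyset$) and $K_U$, for $U\subseteq R$. Gates at sensors and exits are explicit, and $K_\emptyset=1$. The others satisfy
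$$\begin{aligned}
\partial^Uh_v&=\delta_v\,\partial^Uh_{v'}+(1-\delta_v)\,\partial^Uh_{v''}&&\text{(router)},\\
\partial^Uh_v&=\textstyle\sum_{B\subseteq U}\partial^Bh_{v'}\,\partial^{U\setminus B}h_{v''}&&\text{(copier)},\\
\partial^UH&=\textstyle\sum_v\lambda_v\,\partial^Uh_v,\\
K_U&=\textstyle\sum_{B:\ \min U\in B\subseteq U}\partial^BH\;K_{U\setminus B},
\end{aligned}\tag{5}$$
where $R$ is ordered arbitrarily. We discard gates that vanish identically. For $1\le|R|\le L$ there are at most $G=(N+2)2^L$ gates. By Proposition 3, each gate $g$ satisfies $0<g(e)\le e^{|R|}g(0)$.

Introduce commuting variables $\xi_b$, $b\in V$, with $\xi_b^2=0$, and set all monomials of degree above $L$ to zero. Substitute for $s_i$ the sum of the $\xi_b$ in cell $i$. The coefficient of $\xi^T=\prod_{b\in T}\xi_b$ in a gate $g$ is then $\partial^Tg(0)$. Define the *mass* of an element $x=\sum_Tx_T\xi^T$ with nonnegative coefficients by
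$$\|x\|=\sum_Tx_T/Z(T).$$

> **Algorithm 2** DRAW$(R,V)$, with parameters $L,M,P$
>
> For each gate $g$ in topological order, ending with $K_R$:
> 1. Compute its value $x$, using (5) and the stored values of earlier gates.
> 2. Fail if $\|x\|>Mg(0)$.
> 3. For each $T\ne\emptyset$, independently round $x_T$ to an adjacent multiple of $g(0)Z(T)/P$, preserving its mean.
> 4. Fail if now $\|x\|>Mg(0)$. Otherwise store $x$.
>
> Return $T$ with probability proportional to $x_T/Z(T)$, using the last stored $x$.

**Theorem 2.** *Let $1\le|R|\le L$ and $0<\gamma<1$. For a suitable $P$, DRAW runs in time polynomial in $|V|$, $2^L$, $M$ and $1/\gamma$. On every input it is within total variation distance $\gamma$ of the following experiment: fail with probability $p_{\rm fail}$, and otherwise return $T$ with probability proportional to $z(R,T)\mathbb I\{|T|\le L\}$. Moreover, $p_{\rm fail}\le W(R,V)/M$ for a function $W$ with $\mathbb E_\tau W(R,V)\le2Ge^{|R|}$.*

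**Implementation and Complexity.** A recursive call only has to report whether its overflow is empty. When DRAW fails, we report that it is not. Such failures may be frequent, but they cause an error only if the overflow would have been empty. That event carries the factor $q$ required by Theorem 1.

> **Algorithm 3** COIN$(R,V)$
>
> Return 1 if $R=\emptyset$, and return 0 if $|R|>L$. Otherwise repeat:
> 1. Set $T\leftarrow$ DRAW$(R,V)$. On failure, return 0.
> 2. If $T=\emptyset$, return 1.
> 3. If COIN$(T,V\setminus T)=1$, return 0.
>
> If the whole recursion needs more than $Q$ draws, stop it and return 0.

**Theorem 3.** *For $0<\beta<1$, the parameters can be chosen with $L=O(1+\log(1/\beta))$ so that COIN runs in time polynomial in $|V|$ and $1/\beta$. Its probability $q^*(R,V)$ of returning 1 satisfies*
$$|q^*-q|\le qf+\beta\qquad(R\ne\emptyset)$$
*for some $\beta$-bounded $f$.*

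Theorems 2 and 3 are proved in Appendices B and C.

### 3.4 Extracting Posterior Samples and Likelihoods

We build the partition one block at a time.

> **Algorithm 4** PEEL$(X)$
>
> Give the detections independent uniform marks in $(0,1)$. While detections remain:
> 1. Let $b$ be the remaining detection with the largest mark, and let $V$ be the others.
> 2. Repeat $T\leftarrow$ DRAW$(\{b\},V)$ until COIN$(T,V\setminus T)=1$.
> 3. Output the block $\{b\}\cup T$ and remove it.

Estimating the probabilities of these choices also gives the likelihood. The following main result is proved in Appendix D.

**Theorem 4.** *Fix $\kappa<1/e$. Given any Poisson network with effort at most $\kappa$, counts $y$ and $\varepsilon\in(0,1)$, the following can be done in time polynomial in the input length, $m$, $\bar Y$ and $1/\varepsilon$.*

*(i) Sample the latent counts from a law $\hat p(\cdot\mid y)$ such that*
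$$\sum_yp(y)\;d_{\rm TV}\big(\hat p(\cdot\mid y),\,p(\cdot\mid y)\big)\le\varepsilon.$$

*(ii) Compute a random estimate $\hat p$ such that*
$$\Pr\big(\hat p>(1+\varepsilon)p(y)\big)\le\varepsilon\quad\text{for every }y,$$
$$\Pr\big(\hat p<(1-\varepsilon)p(y)\big)\le\varepsilon\quad\text{when }y\text{ is drawn from }p.$$

The upper bound holds for every $y$, so we can also compare models that did not generate the data.

**Corollary** (Parameter estimation). *Let $p_1,\dots,p_J$ be networks on the same cells, each with effort at most $\kappa$, and let $y$ be drawn from one of them. In time polynomial in $J$ and $1/\varepsilon$, with probability at least $1-\varepsilon$, we can find $j$ with $p_j(y)\ge(1-2\varepsilon)\max_kp_k(y)$.*

*Proof.* Apply (ii) to each model with accuracy $\varepsilon'=\varepsilon/(2J)$, and choose the largest estimate. Say $y\sim p_1$. Consider the event that $p_j(y)\ge p_1(y)$ and estimate $j$ is too low. It is no more likely under $p_1$ than under $p_j$, so its probability is at most $\varepsilon'$. Hence, with probability at least $1-\varepsilon$, no estimate is too high and the estimate of a true maximizer is not too low. $\square$

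## 4 Hardness

Theorem 4 assumes typical data and small effort. Both assumptions are needed, as Appendix E proves.

**Theorem 5.** *Fix any rational $\rho\in(0,1)$. Approximating $p(y)$ within a factor of 2 for arbitrary $y$ is NP-hard, even if every family has three slots with detection probability $\rho$.*

For typical data we use an exponential form of the sparse noisy parity assumption (cf. [19, 20]).

**Hypothesis.** *There are constants $\Delta\ge2$, $c>0$ and $\eta\in(0,1/2)$, and an efficiently samplable family of distributions on binary matrices $A$, with the following properties. The matrices have $k$ columns, $r\ge k$ rows, and between 1 and $\Delta$ ones in each row and column. Let $b=Ax+\nu\bmod2$, where $x$ is uniform and $\nu$ has independent $\mathrm{Bernoulli}(\eta)$ entries. For large $k$, no algorithm given $(A,b)$ and time $2^{ck}$ has probability at least $2^{-ck}$ of finding an $x'$ such that $Ax'\bmod 2$ and $b$ differ in at most $(\eta+c)r$ rows.*

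**Theorem 6.** *Under the Hypothesis there is a constant $\kappa_1$ such that the following holds for every fixed rational $\rho\in(0,1/2]$. No algorithm running in time $2^{o(N)}$ achieves Theorem 4(i) with $\varepsilon=1/4$ on all networks with detection probability $\rho$, effort at most $\kappa_1$, $m=O(1)$ and $\bar Y=O(N)$.*

## 5 Conclusion

On model-generated data, Poisson networks of any structure are tractable below a constant amount of detection effort per family. Under the Hypothesis, they are intractable above a larger constant. We do not claim that $1/e$ is optimal. Our polynomials have large degree, and the algorithms have not been implemented. Effort is a maximum over families, so long time series with unbounded lifetimes and a fixed detection probability remain outside the theorem.

# Supplementary Material

## A Proofs — Operations on Generating Functions

For a slot $l$, write $\rho_l$, $o_l$ and $i(l)$ for its detection probability, odds and cell.

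*Proof of Proposition 1.* There are finitely many possible families $\phi$. Their numbers of occurrences are independent Poisson variables, with means $\lambda_\phi$ say, and they determine $(n_v)$. Put
$$\mu_\phi=\lambda_\phi\prod_{l}(1-\rho_l),\qquad H_\phi(s)=\mu_\phi\Big(\prod_l(1+o_ls_{i(l)})-1\Big),$$
with products over the slots of $\phi$. Then $H=\sum_\phi H_\phi$. If $u_\phi$ marks the families of kind $\phi$, their joint PGF with $y$ is
$$\exp\Big\{\sum_\phi\mu_\phi(u_\phi-1)\Big\}\exp\Big\{\sum_\phi u_\phi H_\phi(s)-H(1)\Big\}.$$
Its coefficient of $s^y$, obtained by applying $\partial^X/y!$ at $s=0$, is
$$\frac{e^{-H(1)}}{y!}\exp\Big\{\sum_\phi\mu_\phi(u_\phi-1)\Big\}\sum_{\mathcal P}\prod_{B\in\mathcal P}\sum_\phi u_\phi\,\partial^BH_\phi(0).$$
Setting $u=1$ gives $p(y)$.

The same expression describes the posterior. Draw $\mathcal P\sim\pi_X$, give each block $B$ a family $\phi$ with probability $\partial^BH_\phi(0)/w(B)$, and add independent $\mathrm{Poisson}(\mu_\phi)$ undetected families. A block's family is sampled by evaluating (5) at $s=0$ for the subsets of $B$, and then choosing terms from the top down in proportion to their values. The undetected families are sampled by running the network with rates $\lambda_vh_v(0)$ and routing probabilities $\delta_vh_{v'}(0)/h_v(0)$. $\square$

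*Proof of Proposition 2.* By the product rule, applying $\partial^T$ to $K_R$ distributes $T$ among the blocks of a partition of $R$. So $\partial^TK_R(0)$ is the weight of the partitions of $R\cup T$ in which every block meets $R$. The set $V\setminus T$ is partitioned freely. Taking $T=\emptyset$ gives the inequality. $\square$

*Proof of Proposition 3.* Every tree of visits rooted at $v$ is part of a possible family. Hence $h_v$ is a nonnegative combination of products $\prod_l(1+o_ls_{i(l)})$ with $\sum_lo_l\le\kappa$. Applying $\partial^U$ to such a product gives a sum over injective, cell-preserving assignments of $U$ to slots, with terms
$$\prod_{l\text{ assigned}}o_l\prod_{l\text{ unassigned}}(1+o_ls_{i(l)}).$$
The second product is 1 at $s=0$ and at most $e^{\kappa a}$ at $s=a$. This proves the first bound. The second follows because a partition of $R$ has at most $|R|$ blocks.

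Assigning one more detection shows that $w(B\cup\{b\})\le\kappa w(B)$ for $B\ne\emptyset$. In a partition of $V\cup\{b\}$, the point $b$ is alone or joins one of at most $|V|$ blocks. This gives the third bound. $\square$

*Proof of Proposition 4.* A set with count vector $t+u$ has $(t+u)!/(t!\,u!)$ subsets with count vector $t$. Equation (1) follows from
$$p_\tau(t+u)\,\frac{(t+u)!}{t!\,u!}\,\frac{Z(u)}{Z(t+u)}=\frac{\tau^{|t|}}{t!}\,p_\tau(u).$$
The PGF of $p_\tau$ is $\exp\{H(\tau s)-H(\tau)\}$. Differentiating at $s=1$, the expected number of subsets of $V$ with count vector $t$ is
$$\tau^{|t|}K_t(\tau)/t!\le e^{|t|}Z(t)/t!.$$
Multiplying by $\partial^tg(0)/Z(t)$ and summing over $t$ gives (2). $\square$

## B Implementation of DRAW

*Proof of Theorem 2.* Unrolling (5) writes $K_R$ as a nonnegative combination of terms indexed by trees of gates. Each tree describes at most $L$ families, so it has at most $D=L(m+2)+1$ vertices. Set $\sigma=\gamma/6$ and $P=\lceil D^2GM/\sigma^2\rceil$.

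**Running time.** Each stored nonconstant term of a gate $g$ has mass at least $g(0)/P$. A stored value therefore has at most $1+PM$ terms. Each gate combines at most $\max(N,2^L)$ products of at most two stored values. Every required $Z(T)$ is computed by (5) at $s=0$, in time polynomial in $2^L$. All numbers are rationals of polynomial length.

**A martingale.** Perform the roundings one coefficient at a time. At any moment, let $\Phi$ be the value of $K_R$ obtained from the stored gates, the current value $x$ of the current gate $g$, and exact evaluation of all later gates. Then
$$\Phi=\sum_{k=0}^Dc_kx^k,$$
where the $c_k$ have nonnegative coefficients and do not depend on $x$.

A rounding adds $\zeta\xi^T$ to $x$, where $T\ne\emptyset$. Conditionally on the past, $\zeta$ has mean zero and variance at most $x_Tg(0)Z(T)/P$. Since $(\xi^T)^2=0$, the change in $\Phi$ is exactly
$$\zeta\,\xi^T\Phi',\qquad\text{where }\Phi'=\sum_kkc_kx^{k-1}.$$
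Thus $\Phi$ is a martingale.

**Failure.** The same argument applies to every gate in place of $K_R$. If failures are ignored, each gate's computed value is therefore unbiased, both before and after rounding. Markov's inequality gives $p_{\rm fail}\le W/M$, where $W=2\sum_g\|g\|/g(0)$. By (2), $\mathbb E_\tau W\le2Ge^{|R|}$.

**Accuracy.** Constant terms are never rounded, so $x\ge g(0)$ coefficientwise. It follows that $\Phi'\le D\Phi/g(0)$ coefficientwise. By Proposition 2,
$$\|\xi^T\Phi'\|\le\frac{\|\Phi'\|}{Z(T)}\le\frac{D\|\Phi\|}{g(0)Z(T)}.$$
For a collection $\mathcal T$ of subsets, put $\Phi[\mathcal T]=\sum_{T\in\mathcal T}\Phi_T/Z(T)$. The conditional variance of its increment is at most
$$\|\Phi\|^2\cdot\frac{D^2x_T}{P\,g(0)Z(T)}.$$
Stop the martingale at failure or completion. By the test in step 2, the fractions in this display sum to at most $D^2GM/P\le\sigma^2$. Orthogonality of increments and Doob's inequality give
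$$\mathbb E\big(\Phi_{\rm end}[\mathcal T]-\Phi_0[\mathcal T]\big)^2\le\sigma^2\,\mathbb E\max\|\Phi\|^2\le4\sigma^2\,\mathbb E\|\Phi_{\rm end}\|^2.$$
Taking $\mathcal T$ to be all subsets yields $\mathbb E\|\Phi_{\rm end}\|^2\le2\|\Phi_0\|^2$. Hence $\mathbb E|\Phi_{\rm end}[\mathcal T]-\Phi_0[\mathcal T]|\le3\sigma\|\Phi_0\|$ for every $\mathcal T$, and
$$\mathbb E\left|\frac{\Phi_{\rm end}[\mathcal T]}{\|\Phi_{\rm end}\|}-\frac{\Phi_0[\mathcal T]}{\|\Phi_0\|}\right|\le6\sigma=\gamma.$$
The second ratio is the target probability of $\mathcal T$. On completion, the first ratio is the conditional probability that DRAW returns a member of $\mathcal T$. So the probability of returning a member of $\mathcal T$ is within $\gamma$ of $1-p_{\rm fail}$ times the target probability. $\square$

## C Implementation of COIN

*Proof of Theorem 3.* Replace DRAW by the experiment in Theorem 2. This changes $q^*$ by at most $Q\gamma$.

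We couple COIN with OVERFLOW. Give each call an infinite sequence of independent rounds. A round consists of an exact proposal $T$, fresh randomness for the subcall, and, if the call has $|R|\le L$, an independent flag raised with probability $p_{\rm fail}$. OVERFLOW reads the rounds in order and ignores the flags. COIN skips rounds with $|T|>L$ and treats a flag in any other round as a failure.

Say that a call of OVERFLOW is *spoiled* if $|R|>L$ or one of the rounds it uses is flagged. Suppose no spoiled call returns $\emptyset$. We claim that COIN, ignoring its budget, uses only rounds used by OVERFLOW, and returns 1 exactly when OVERFLOW returns $\emptyset$. This follows by induction on $|V|$, going through the rounds in order:

- A round with $|T|>L$ has a spoiled subcall, so OVERFLOW rejects it. COIN skips it.
- At any other flagged round, COIN returns 0. The call is spoiled, so this answer is right.
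- At the remaining rounds, the two algorithms act alike by induction.

In rejection sampling, the number of rounds is independent of the output. Its mean here is $qS\le S$. A call with $|R|\le L$ is therefore spoiled and returns $\emptyset$ with probability at most
$$q\min(1,p_{\rm fail}S)\le q\sqrt{WS/M}.$$
Also, OVERFLOW uses more than $Q$ rounds in total with probability at most its expected number of rounds divided by $Q$.

The probability of disagreement is thus at most the expected charge in Theorem 1 for
$$f_0=\mathbb I\{|R|>L\}+\mathbb I\{|R|\le L\}\sqrt{WS/M}+S/Q.$$
By Cauchy–Schwarz, $f_0$ is $\big(e^{-L}+\sqrt{2G/M}+1/Q\big)$-bounded. Choose $L$, then $M$ and $Q$, so that each summand is at most $(1-\theta)\beta/3$. Take $\gamma=\beta/Q$ and $f=\bar f_0$. All of $2^L$, $M$, $Q$ and $1/\gamma$ are polynomial. $\square$

## D Proof of Theorem 4 — Posterior Samples and Likelihoods

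Let $\alpha>0$ be small, with $1/\alpha$ a polynomial in $1/\varepsilon$ to be fixed at the end. Put
$$Y_0=2\bar Y/\alpha,\qquad w_0=\alpha/(4d),\qquad C=e\bar Y(1+Y_0/w_0).$$
Let $\mathcal G$ be the event that $Y\le Y_0$ and every detection $b$ has $w(b)\ge w_0$. Write $w_i=\partial_iH(0)$. Proposition 3 gives $w_i\le\mathbb Ey_i\le2w_i$, so $\Pr(\mathcal G)\ge1-\alpha$ by Markov's inequality.

*Exact peeling* is Algorithm 4 with $T$ drawn from (3). It produces a partition with law $\pi_X$, independent of the marks given $X$. Denote its successive inputs by $(b_k,V_k)$.

**Lemma.** *Let $y\sim p$. If $f\ge0$ depends only on count vectors and $\mathbb E_\tau f(\{b\},V)\le e\beta$ for all $b$ and $\tau$, then*
$$\mathbb E\Big[\mathbb I_{\mathcal G}\sum_kf(\{b_k\},V_k)\Big]\le C\beta.$$

*Proof.* There are $y!/\prod_t(t!^{\,c_t}c_t!)$ partitions of $X$ having $c_t$ blocks with each count vector $t$. By Proposition 1, the $c_t$ are therefore independent Poisson variables with means $w(t)/t!$. The marked blocks form a Poisson process.

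When a singleton block with mark $\tau$ is peeled, $V_k$ is the union of the blocks whose marks are all below $\tau$. These blocks have means $\tau^{|t|}w(t)/t!$, so their union has law $p_\tau$.

The Mecke formula [11, Chapter 4] states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus x)=\int\mathbb EF(x,\Pi)\,\mu(dx)$ for $F\ge0$ and a Poisson process $\Pi$ of intensity $\mu$. Step $k$ yields a singleton with conditional probability $q(\{b_k\},V_k)$. Hence
$$\mathbb E\sum_k(qf)(\{b_k\},V_k)=\sum_iw_i\int_0^1\mathbb E_\tau f(i,V)\,d\tau\le e\beta\bar Y,$$
where the argument $i$ stands for one detection in cell $i$. On $\mathcal G$, Proposition 3 gives $1/q(\{b_k\},V_k)\le1+Y_0/w_0$. $\square$

**An idealized sampler.** Fix COIN as in Theorem 3, with $\beta=\alpha/(2C)$. For now, let step 2 of PEEL use exact proposals proportional to $z(\{b\},T)\mathbb I\{|T|\le L\}$. Since $q^*$ vanishes on larger sets, the accepted $T$ has law
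$$\pi^*(T)=\pi^*(\emptyset)\,z(\{b\},T)\,q^*(T,V\setminus T).\tag{6}$$
The unnormalized weights $z(\{b\},T)\,q(T,V\setminus T)$ of (3) sum to at least 1. The total variation distance between (3) and (6) is therefore at most
$$\sum_Tz(\{b\},T)\,|q^*-q|(T,V\setminus T)\le(\mathcal Mf+\beta S)(\{b\},V).$$
By (4), the right side is $2\beta$-bounded. Couple the two peelings step by step with the same marks. By the Lemma, they disagree with probability at most $\alpha+2C\beta=2\alpha$.

**An idealized estimator.** For the blocks $B_k=\{b_k\}\cup T_k$ of the idealized sampler, (6) gives
$$\tilde Z:=\prod_k\frac{w(B_k)}{\pi_k^*(T_k)}=\prod_k\frac{w(b_k)\,Z(T_k)}{\pi_k^*(\emptyset)\;q^*(T_k,V_k\setminus T_k)}.$$
Given the marks, $\tilde Z/Z(X)$ is the ratio of the exact to the idealized probability of the sampled partition. This has two consequences.

First, $\mathbb E[\tilde Z\mid y]\le Z(X)$ for every $y$. Second, for $y\sim p$, the event $\tilde Z<(1-\varepsilon/2)Z(X)$ has probability at most $4\alpha/\varepsilon$. Indeed, its idealized probability exceeds its exact probability by at least an $\varepsilon/2$ fraction of the former, and by at most $2\alpha$.

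We can simulate coins with probabilities $\pi_k^*(\emptyset)$ and $q^*(T_k,V_k\setminus T_k)$. Replace each reciprocal in $\tilde Z$ by the average of $N_0=\lceil16Y_0/(\alpha\varepsilon^2)\rceil$ independent waiting times for a success. The result $\hat Z$ has conditional mean $\tilde Z$. When $Y\le Y_0$, its conditional relative variance is at most
$$(1+1/N_0)^{2Y_0}-1\le\alpha\varepsilon^2/4.$$
By Chebyshev's inequality, $\hat Z<(1-\varepsilon)Z(X)$ has probability $O(\alpha/\varepsilon)$ for $y\sim p$.

**Bounding the time.** Count proposals and COIN calls made outside COIN as *operations*. A draw from (6) needs at most $S$ proposals in expectation. Also $1/\pi^*(\emptyset)\le S$ and $\mathbb E_{\pi^*}[1/q^*]\le S$. So one step, including its estimation, uses at most $5N_0S^2$ operations in expectation.

Put $S_0=C/\alpha$ and $Q'=\lceil5Y_0N_0S_0^2/\alpha\rceil$. The actual algorithm makes the outer proposals by DRAW, with the same $L$ and with
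$$M'=2GCQ'/\alpha^2,\qquad\gamma'=\alpha/Q'.$$
It aborts if $Y>Y_0$, if an outer DRAW fails, or if it needs more than $Q'$ operations. On aborting it returns the estimate 0 and an arbitrary sample. Its running time is polynomial on every input.

By Theorem 2, for every $y$ it is within total variation distance $\alpha$ of the idealized algorithm with these aborts added. Aborting can only lower the estimate. For every $y$, the actual estimate is thus within distance $\alpha$ of a nonnegative variable with mean at most $Z(X)$.

Now let $y\sim p$. By the Lemma and Markov's inequality, exact peeling satisfies $\mathcal G$, and has $S\le S_0$ and $W\le2GC/\alpha$ at all steps, with probability at least $1-3\alpha$. Idealized peeling does so with probability at least $1-5\alpha$. On $\mathcal G$, the steps obeying these bounds exhaust the budget with probability at most $\alpha$. They produce a failed DRAW within the budget with probability at most $\alpha$. The abort probability is therefore $O(\alpha)$.

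**Conclusion of the proof.** The sampled partition has average total variation error $O(\alpha)$, and its blocks have size at most $L+1$. Proposition 1 gives (i).

For (ii), take $\alpha\le\varepsilon/4$. For every $y$, one run exceeds $(1+\varepsilon)Z(X)$ with probability at most $1/(1+\varepsilon)+\alpha\le1-\varepsilon/4$. Take the minimum of $r=\lceil(4/\varepsilon)\log(1/\varepsilon)\rceil$ independent runs, and multiply it by $e^{-H(1)}/y!$. The result is too high with probability at most $\varepsilon$. For $y\sim p$, it is too low with probability $O(r\alpha/\varepsilon)$. This is at most $\varepsilon$ when $\alpha$ is a small enough constant times $\varepsilon^2/r$. $\square$

## E Proofs — Hardness

*Proof of Theorem 5.* We reduce from exact cover by 3-sets [21], with $d=3k$ elements and $J$ triples. Make each element a cell. Give each triple a source of rate $\lambda$, copied to sensors in its three cells. Let $y$ be all ones, and put $o=\rho/(1-\rho)$ and $\mu=\lambda(1-\rho)^3$. Then
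$$Z(X)=o^d\sum_{j\ge k}c_j\mu^j,$$
where $c_j$ counts partitions into $j$ blocks, each labeled by a triple containing it. Thus $c_k$ is the number of exact covers, and $\sum_jc_j\le(dJ)^d$.

Choose $\lambda$ so that $\mu=(dJ)^{-d}/8$. Then $Z(X)/(o^d\mu^k)$ is at least 1 if an exact cover exists, and at most $1/8$ otherwise. A factor-2 approximation of $p(y)$ distinguishes these cases. $\square$

*Proof of Theorem 6.* Given $A$, take independent sources $u_j\sim\mathrm{Poisson}(\lambda_1)$ for the columns, and $a_i\sim\mathrm{Poisson}(\lambda_2)$ and $g_i\sim\mathrm{Poisson}(\lambda_3)$ for the rows. Using copiers, form
$$t_i=\sum_jA_{ij}u_j+a_i+2g_i.$$
Route each of these $t_i$ individuals uniformly to one of $\ell_1$ cells reserved for row $i$. There, copy it to $\lceil\ell_2/\rho\rceil$ sensors with detection probability $\rho$.

The five constants $\lambda_1,\lambda_2,\lambda_3,\ell_1,\ell_2$ will not depend on $\rho$ or $k$. The effort is at most $\kappa_1=2\Delta(\ell_2+1)$. Since $r\le\Delta k$, we have $N=\Theta(k)$, $\bar Y=O(k)$ and $m=O(1)$.

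**Simulating the data.** Let $\mathbb P$ be the law of $(A,b,t)$ in this model, with $b=t\bmod2$. Under a second law $\mathbb Q$, let $(A,b)$ be an instance from the Hypothesis, and let $t_i=b_i+2\,\mathrm{Poisson}(\lambda_3)$ independently. Under both laws, generate $y$ from $t$ as above.

For $g\sim\mathrm{Poisson}(\lambda_3)$ and an integer $h\ge0$, Jensen's inequality gives
$$\mathrm{KL}(g+h\,\|\,g)=\mathbb E\sum_{l=1}^h\log\frac{g+l}{\lambda_3}\le\frac{h(h+1)}{2\lambda_3}.$$
Put $h_i=\lfloor(\sum_jA_{ij}u_j+a_i)/2\rfloor$, so that $t_i=b_i+2(g_i+h_i)$ under $\mathbb P$. The chain rule, data processing and convexity give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le k\,\mathrm{KL}\big(u_1\bmod2\,\|\,\mathrm{Ber}(\tfrac12)\big)+r\,\mathrm{KL}\big(a_1\bmod2\,\|\,\mathrm{Ber}(\eta)\big)+\sum_i\frac{\mathbb E\,h_i(h_i+1)}{2\lambda_3}.$$
Choose $\lambda_1$ large. Choose a rational $\lambda_2$ that makes $\Pr(a_1\text{ odd})$ very close to $\eta$, and in particular at most $\eta+c/4$. Then choose $\lambda_3$ large. This makes $\mathrm{KL}(\mathbb P\|\mathbb Q)\le ck/4$.

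**Using a posterior sample.** Let $\hat t_i$ be the number of nonempty cells of row $i$, which is a function of $y$. It equals $t_i$ unless two individuals share a cell or one is missed by all its sensors. Hence
$$\mathbb P(\hat t_i\ne t_i)\le\mathbb Et_i^2/\ell_1+e^{-\ell_2}\,\mathbb Et_i\le c/40$$
for large $\ell_1$ and $\ell_2$.

An exact posterior sample $(u',a',t')$ has the same joint law with $y$ as the true latent counts. So $t'$ and $t$ differ in at most $cr/20$ rows in expectation, and in at most $cr/2$ rows with probability at least $9/10$. With probability $1-o(1)$, at most $(\eta+c/2)r$ of the $a_i'$ are odd. When both events hold, $x'=u'\bmod2$ solves the instance $(A,b)$.

A sampler with average error at most $1/4$ therefore yields a solution with $\mathbb P$-probability at least $1/2$ for large $k$. Call this event $E$. Data processing gives
$$ck/4\ge\mathbb P(E)\log\big(1/\mathbb Q(E)\big)-\log2,$$
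so $\mathbb Q(E)\ge e^{-ck/2}/4\ge2^{-ck}$ for large $k$. Under $\mathbb Q$, the whole experiment can be run from $(A,b)$ alone. A sampler with running time $2^{o(N)}$ would thus contradict the Hypothesis. $\square$
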